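# A Finite-Time Observer for a Non-Flat Free-Floating Target of Unknown Inertia using Four Poses, below Half a Turn per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an observer for the pose and velocity of a frame fixed on a free-floating rigid satellite (Target), using periodically sampled poses of that frame. Neither the inertia nor the center of mass is known. We assume only a non-flatness margin for the Target, a bound on the offset of the frame, and an angular speed bound below half a turn per sample. Each update consists of two convex least-squares problems, one quadrature and one integration of rigid body equations. Without noise, the estimate is exact from the fourth sample onwards, between samples as well, for every initialization and with no excitation condition. With noise, the error obeys a Hölder bound that is uniform over all admissible Targets. Neither the half-turn bound nor the number four can be improved.

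## I. Introduction

A robot that captures a tumbling satellite needs the pose and velocity of a grasping frame, and must predict them between camera images. Mishra, De Stefano, Giordano and Ott [1] designed an observer on SE(3) for this task. Their main theorem states almost-global uniform asymptotic stability, under a gain condition that depends on the initial error. It assumes continuous noise-free measurements, a known inertia and a known center of mass. Sampling, noise and inertia errors are treated in simulations and experiments only.

For continuous attitude measurements and known inertia, stronger convergence is available. After the observers of Salcudean [2] and of Wu and Lee [3], global exponential stability was obtained with a hybrid design in [4], and with a continuous design under a speed bound in [5]. Global convergence and robustness to small noise are proved in [6]. Sliding-mode differentiators [7] need no inertia, but lose their exactness under sampling.

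For unknown inertia, recent methods augment a Kalman filter [8] or fit the exact torque-free solution to attitude data by nonlinear shooting [9]. Manchester and Peck [10] identify the inertia from a discrete mechanics model by semidefinite programming, and our first step is a regression of this kind. It uses the Moser–Veselov equations [11]. McLachlan and Zanna [12] related these to time reparametrizations of Euler's equation. Hairer and Vilmart [13] showed that modified moments of inertia make them reproduce the full motion to any order in the step size. The idea of a modified inertia is theirs. We need it in exact form, up to the half-turn limit, together with its inverse. To our knowledge, no earlier observer has been proved exact for sampled poses and unknown inertia without excitation.

This paper makes three contributions, for non-flat Targets with bounded offset that turn by less than half a turn per sample (Assumption 1). First, four consecutive noise-free poses determine the entire motion, and an explicit observer recovers it, even when the inertia is not identifiable. Second, the observer is uniformly robust to noise. Third, the speed limit and the number of samples are optimal.

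Sections II and III give the model and the problem. Section IV contains the observer and the main theorem, Section V proves sharpness, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Rigid body motion on SE(3)

### A. Notations and definitions

A pose is written $g\equiv(R,r)$. We use $z_\times w=z\times w$, the Frobenius norm $\|\cdot\|$, and $\operatorname{adj}$ for the adjugate. A rotation with unit quaternion $(c,s)$, $c\ge0$, is
$$Q=(1-2|s|^2)I+2c\,s_\times+2ss^T. \tag{1}$$
Its logarithm is taken with angle in $[0,\pi]$. At angle $\pi$, either choice of quaternion or logarithm is allowed.

For symmetric $K$, put $J_K=\operatorname{tr}(K)I-K$. This is the inertia of a body whose second moment of mass is $K$.

### B. Kinematics and dynamics

Let $g\equiv(R,r)$ be the inertial pose of the grasping frame. Let $\ell$ be its offset from the center of mass and $J$ the inertia about that center, both in the axes of the frame. With $A=J^{-1}$ and body angular momentum $m$,
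$$\dot R=R\omega_\times,\qquad \dot m=m\times\omega,\qquad \omega=Am,\qquad r(t)=r_c+tv_c+R(t)\ell. \tag{2}$$
The body velocity is $g^{-1}\dot g$. A motion is *steady* if $m$ is constant, and *regular* if the vectors $m(t)$ span $\mathbb R^3$.

We use the following classical facts [14, §37]. Solutions are analytic, and conserve $|m|^2$ and $m\cdot Am$. A nonconstant solution $m$ is either periodic and regular, or runs along a planar separatrix. The closure of its orbit, with its reflections in the principal planes, fills the common level set of the two invariants. If the principal moments are distinct, its component along the intermediate axis has a zero.

## III. Problem formulation

Measurements $\tilde g_k\equiv(\tilde R_k,\tilde r_k)\in\mathrm{SE}(3)$ of $g(kh)$ arrive with period $h>0$. As in [1], the camera pose is known, so relative poses can be converted to inertial ones. The quantities $J,\ell,r_c,v_c$ are unknown.

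**Assumption 1.** Constants $\kappa\in(0,\frac13)$, $\nu>0$ and $\bar\ell\ge0$ are known such that:

1. $J$ is a positive multiple of $J_K$ for some $K$ in $\mathcal K=\{K=K^T:\operatorname{tr}K=1,\ K\succeq\kappa I\}$;
2. $|\omega(t)|\le\nu$ for all $t\in\mathbb R$, and $\nu h<\pi$;
3. $|\ell|\le\bar\ell$.

Item 1 says that the largest principal moment is at most $\frac{1-\kappa}2\operatorname{tr}J$. It holds for some $\kappa$ unless all the mass lies in a plane. At 10 Hz, item 2 allows any speed bound below five revolutions per second.

The observer stores the last four poses, and its initial memory is arbitrary. At each update we shift time so that the stored poses belong to $0,h,2h,3h$. The resulting estimate $\hat g(t)$ is used from $t=3h$ until the next update. The noise level and the estimation error are
$$\varepsilon=\max_{0\le k\le3}\|\tilde g_k-g(kh)\|,\qquad \mathrm{err}(t)=\|\hat g(t)-g(t)\|+\|\dot{\hat g}(t)-\dot g(t)\|.$$

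## IV. Observer design

### A. Sampled momentum balance

Put $Q_k=\tilde R_k^T\tilde R_{k+1}$ for $k=0,1,2$, and $P_k=Q_k+Q_{k-1}^T$ for $k=1,2$. Let $\hat K$ be any minimizer over $\mathcal K$ of the convex quadratic
$$\mathcal E(K)=\sum_{k=1}^2\Big(\|P_kK-KP_k^T\|^2+\big[\operatorname{tr}(Q_kK)-\operatorname{tr}(Q_{k-1}K)\big]^2\Big). \tag{3}$$

**Def. 1.** A *fit* is a symmetric matrix $K$ with $\mathcal E(K)=0$. The linear space of fits is $\mathcal F$. The space obtained by replacing each $Q_k$ with $Q_k^T$ is $\mathcal F^*$.

For $p=J_Ks$, formula (1) gives
$$\begin{gathered}QK-KQ^T=2(cp-p\times s)_\times,\qquad KQ-Q^TK=2(cp+p\times s)_\times,\\ \operatorname{tr}(QK)=\operatorname{tr}K-2\,p\cdot s.\end{gathered} \tag{4}$$
Thus $K$ is a fit exactly when $p\cdot s$ is the same on all three intervals, and $cp+p\times s$ on one interval equals $cp-p\times s$ on the next.

### B. Attitude observer

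Let $(c,s)$ be the quaternion of $Q_2$. Compute
$$D=J_{\hat K}^{-1},\quad p=J_{\hat K}s,\quad \hat m=\tfrac12(cp-p\times s),\quad \rho=|p|^2,\quad \sigma=p\cdot s,$$
$$U=(1-\sigma\operatorname{tr}D)I+\sigma D+\rho\operatorname{adj}D. \tag{5}$$
For positive arguments define
$$\mathcal I(U_1,U_2,U_3)=2\int_0^\infty\frac{dz}{\sqrt{(z+U_1U_2)(z+U_2U_3)(z+U_3U_1)}}.$$
This is four times Carlson's integral $R_F$ of the three products [15]. Let $\tau$ be $\mathcal I$ evaluated at the numbers $\max\{U_i,\cos^2(\nu h/2)\}$, where $U_i$ are the eigenvalues of $U$. Set
$$G=\frac\tau h\Big(D-\frac{\hat m\cdot D\hat m}{|\hat m|^2}I\Big),\qquad \dot Z=Z\,(GZ^T\hat m)_\times,\qquad Z(0)=I, \tag{6}$$
with $G=0$ if $\hat m=0$. The attitude estimate is
$$\xi_\times=\frac1h\log\big(Q_2Z(h)^T\big),\qquad \hat R(2h+t)=\tilde R_2\exp(t\xi_\times)Z(t). \tag{7}$$
The two factors correspond to the dynamic and geometric phases of the rigid body [16].

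### C. Position observer

Let $(\hat r_c,\hat v_c,\hat\ell)$ be any minimizer of
$$\sum_{k=0}^3|\tilde r_k-\hat r_c-kh\hat v_c-\tilde R_k\hat\ell|^2\quad\text{subject to }|\hat\ell|\le\bar\ell. \tag{8}$$
Put $\hat r(t)=\hat r_c+t\hat v_c+\hat R(t)\hat\ell$ and $\hat g\equiv(\hat R,\hat r)$.

**Theorem 1 (Main result).** *Under Assumption 1, the following hold for every choice of minimizers in (3) and (8).*

1. *If $\varepsilon=0$, then $\hat g(t)=g(t)$ for all $t$. Hence, without noise, pose and velocity are exact from the fourth sample onwards, for every initial memory.*
2. *For each horizon $T\ge h$ there are $C>0$ and $\alpha\in(0,1]$, depending only on $\kappa,\nu,\bar\ell,h,T$, such that for all $\varepsilon\ge0$,*
$$\mathrm{err}(t)\le C(\varepsilon^\alpha+\varepsilon),\qquad 3h\le t\le3h+T.$$
3. *For a regular motion one can take $\alpha=1$, with $C$ depending also on the motion but not on the window. If moreover $\varepsilon=0$, then $\hat\ell=\ell$ and $J^{-1}$ is a positive multiple of $G+(|\xi|/|\hat m|)I$.*

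*Proof.* We prove exactness first and then the noise bounds.

**Exact attitude.** Let $\varepsilon=0$. Suppose the motion is steady. Then all $Q_k$ coincide and $I/3\in\mathcal K$ is a fit, so $\hat K$ is a fit. Since $P_k=2(1-2|s|^2)I+4ss^T$, symmetry of $P_k\hat K$ makes $s$ zero or an eigenvector of $\hat K$. Hence $G\hat m=0$, $Z\equiv I$ and $\xi=\omega$, and (7) is exact.

Now suppose the motion is not steady. Write $D_*=aA+bI$ for the matrix of Lemma 2. By Lemma 3, $\mathcal K$ contains a fit, so $\hat K$ is a positive definite fit. By Lemma 6, $J_{\hat K}s_k=\lambda p(kh)$ for $k=0,1,2$ and a single $\lambda$. Taking the product with $s_k$ shows $\lambda>0$. The estimate (7) is unchanged by positive scaling of $\hat K$, so we may take $\lambda=1$. Then $p,\rho,\sigma$ have their true values and $\hat m=m(2h)$.

If the $s_k$ are independent, then $D=D_*$. Otherwise, with $u$ as in Lemma 6, $D$ and $D_*$ agree on the plane $u^\perp$, which contains every $m(t)$. They therefore differ by a multiple of $uu^T$. Rewrite (5) as
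$$U=(1-\sigma^2/\rho)I+\rho\operatorname{adj}\big(D-(\sigma/\rho)I\big).$$
In an orthonormal basis ending with $u$, the matrix $D_*-(\sigma/\rho)I$ has a zero upper left $2\times2$ block. Its adjugate is thus independent of its last diagonal entry, and $D,D_*$ give the same $U$.

In both cases Lemma 4 yields $\tau=h/a$. Consequently
$$Gm(t)=(A-\gamma I)m(t),\qquad \gamma=m\cdot Am/|m|^2.$$
Consider $Z(t)=\exp(-t\gamma\hat m_\times)R(2h)^TR(2h+t)$. Since $Rm$ is constant, $Z(t)^T\hat m=m(2h+t)$, and differentiation shows that $Z$ solves (6). Hence $Q_2Z(h)^T=\exp(h\gamma\hat m_\times)$. As $h|\gamma\hat m|=h\,\omega\cdot m/|m|<\pi$, we get $\xi=\gamma\hat m$ and $\hat R=R$.

**Exact position.** Write $e=\hat\ell-\ell$, $\Delta r=\hat r_c-r_c$ and $\Delta v=\hat v_c-v_c$. The true parameters are feasible in (8), so for any $\varepsilon$,
$$\Delta r+kh\Delta v+R(kh)e=O(\varepsilon),\qquad k=0,\dots,3. \tag{9}$$
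For $\varepsilon=0$, second differences give $(P_k-2I)e=0$. This says that the vectors $R(kh)e$ form an arithmetic progression. They have equal lengths, so they coincide, and $s_k\times e=0$.

For a non-steady motion, Lemma 6(a) gives $e=0$. For a steady one, $\omega\times e=0$. In both cases $R(t)e$ is constant. Now (9) gives $\Delta v=0$ and $\hat r=r$, proving item 1.

**Uniform noise bound.** Describe the rotation, up to $R(0)$, by $\theta=(K,\omega(0))$, where $J=J_K$ and $K\in\mathcal K$. The set $\Theta$ of admissible $\theta$ is compact. It is also semialgebraic. Indeed, for a steady motion the speed condition is $|\omega(0)|\le\nu$. Otherwise, by Section II-B, it says that $|\omega|\le\nu$ on the whole level set of the two invariants.

On $\Theta\times\mathcal K\times\{|e|\le2\bar\ell\}$ consider the analytic function
$$F(\theta,K',e)=\mathcal E(K')+\sum_{k=1}^2|(P_k-2I)e|^2,$$
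formed with the noise-free increments $Q_k(\theta)$. We have shown that, at every zero of $F$, the matrix $K'$ gives the exact attitude and $\omega(t)\times e\equiv0$.

Let $\varepsilon\le1$. A noise-free fit in $\mathcal K$ has noisy cost $O(\varepsilon^2)$. Hence so does $\hat K$, and its noise-free cost is also $O(\varepsilon^2)$. With (9), this gives $F(\theta,\hat K,e)=O(\varepsilon^2)$. By Theorem 3, some zero $(\theta^0,K^0,e^0)$ of $F$ lies within $O(\varepsilon^\alpha)$ of $(\theta,\hat K,e)$.

Let $\Psi(\hat K,Q_2)$ be the curve $\tilde R_2^T\hat R$, as an element of $C^1([0,3h+T])$. The map $\Psi$ is bounded, because $\mathcal K$ is compact, $\tau\le4/\cos^2(\nu h/2)$ and $|\xi|\le\pi/h$. It is locally Lipschitz near each pair $(K^0,Q_2(\theta^0))$ coming from a zero of $F$. Indeed, the rotations $Q_2$ and $Q_2Z(h)^T$ have angles at most $\nu h<\pi$ at such a pair, and eigenvalues of symmetric matrices are Lipschitz. The quotient in (6) enters only through the vector $(\hat m\cdot D\hat m)\hat m/|\hat m|^2$, which is Lipschitz also at $\hat m=0$.

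These pairs form a compact set. Therefore, uniformly,
$$\Psi(\hat K,Q_2)-\Psi(K^0,Q_2(\theta^0))=O(\varepsilon^\alpha).$$
The second term is the exact motion for $\theta^0$, which is within $O(\varepsilon^\alpha)$ of the motion for $\theta$. Thus $\hat R-R=O(\varepsilon^\alpha)$ in $C^1$.

Comparison with $(\theta^0,e^0)$ also gives $\omega(t)\times e=O(\varepsilon^\alpha)$, so $R(t)e-R(0)e=O(\varepsilon^\alpha)$ in $C^1$. By (9), $\Delta v$ and $\Delta r+R(0)e$ are $O(\varepsilon^\alpha)$. Hence
$$\hat r-r=\Delta r+t\Delta v+Re+(\hat R-R)\hat\ell=O(\varepsilon^\alpha)\quad\text{in }C^1.$$
For $\varepsilon>1$, boundedness of $\Psi$ and (9) give an error $O(\varepsilon)$. This proves item 2.

**Regular motions.** By Lemma 6, the $s_k$ are independent in every window, and $\mathcal K$ contains exactly one fit $K^0$. So $F(\theta,\cdot,\cdot)$ is a positive definite quadratic form in $(K'-K^0,e)$, where $K'-K^0$ has trace zero. Since $m$ is periodic, the windows form a compact set, and the form is uniformly definite. Thus $\hat K-K^0$ and $e$ are $O(\varepsilon)$, and the preceding argument applies with $\theta^0=\theta$ and $\alpha=1$. For $\varepsilon=0$ and the normalization $\lambda=1$, we found $e=0$, $G=A-\gamma I$ and $\xi=\gamma\hat m$. This proves item 3. ∎

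**Remark 1.** A wrong initial memory counts as noise. Item 2 therefore gives uniform stability, and item 1 gives global convergence in time $3h$. In the setting of [1], the bound on the initial velocity error in the gain condition supplies $\nu$, by conservation of energy. Continuous measurements then allow any $h<\pi/\nu$, and the center-of-mass states follow from the known grasp transformation. So Theorem 1 covers that setting for every non-flat Target.

## V. Sharpness of the conditions

**Theorem 2.**

1. *If $\nu h=\pi$ is allowed, no observer converges for all admissible motions, even with known inertia and no noise.*
2. *For all constants as in Assumption 1, two admissible motions have the same poses at $0,h,2h$ and agree on no time interval.*

*Proof.* Take $\ell=r_c=v_c=0$ and $R(0)=I$. The spins at rates $\pm\pi/h$ about a principal axis give identical samples at all times $kh$. Their velocities differ by $2\pi/h$, which proves item 1.

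For item 2, consider the parameters $\theta$ with $K$ in the relative interior of $\mathcal K$, small $\omega(0)$ and regular motion. They are admissible and form a nonempty open subset of $\mathbb R^8$. By invariance of domain, the continuous map $\theta\mapsto(Q_0,Q_1)$ into a six-dimensional manifold is not injective. By items 1 and 3 of Theorem 1, distinct $\theta$ in this set give distinct motions. These are analytic, so they agree on no interval. ∎

## VI. Conclusion

Under Assumption 1, four noise-free poses determine the motion of a free-floating Target without knowledge of its inertia or center of mass. The observer recovers this motion by convex fitting and explicit formulas, and is uniformly robust to noise. The constants $C$ and $\alpha$ in the uniform bound are not explicit, and no simulations or experiments are reported here. Unequal sampling intervals, external torques and noise averaging over longer windows are left for future work.

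## Appendix: Supporting lemmas

Lemmas 1–6 concern a non-steady motion satisfying Assumption 1, with noise-free samples. Components refer to principal axes unless stated otherwise. We put $f_1=A_3-A_2$, and cyclically, so that $\dot m_1=f_1m_2m_3$.

**Lemma 1.** *A component of $m$ that is not identically zero has only simple zeros, at least $\pi/\nu$ apart. Moreover, $m(t+T)\ne m(t)$ for $0<T<2\pi/\nu$.*

*Proof.* We have $\dot\omega_1=\lambda_1\omega_2\omega_3$ with $\lambda_1=(J_2-J_3)/J_1$, and cyclically. The triangle inequalities for the moments give $|\lambda_i|\le1$. In
$$\ddot\omega_1=\lambda_1(\lambda_2\omega_3^2+\lambda_3\omega_2^2)\,\omega_1$$
the coefficient has modulus at most $\nu^2$. Sturm comparison gives the first claim.

If $m(t+T)=m(t)$, then $T$ is a period. Some component, say $m_1$, is nonconstant. Then $f_1\neq0$, and neither $m_2$ nor $m_3$ vanishes identically. One of them vanishes at a maximum of $m_1$. Its zeros are simple, so it has at least two per period, and $T\ge2\pi/\nu$. ∎

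Let $(c(t),s(t))$ be the quaternion of $Q=R(t)^TR(t+h)$, so that $c\ge\cos(\nu h/2)>0$. Write $c_k=c(kh)$, $s_k=s(kh)$ and
$$m^+=m(t+h),\qquad \mu=m^++m,\qquad \delta=m^+-m,\qquad p=\mu/c.$$
Since $Qm^+=m$, the identity $Qz-z=(s/c)\times(Qz+z)$ gives
$$\delta=p\times s,\qquad m=\tfrac12(cp-p\times s),\qquad m^+=\tfrac12(cp+p\times s). \tag{10}$$

**Lemma 2.** *There are $a>0$ and $b$, independent of $t$, such that*
$$s=Dp,\qquad D=aA+bI,\qquad \dot p=\tfrac c2\,p\times Ap\ne0.$$
*Hence $\rho=|p|^2$ and $\sigma=p\cdot s$ are constant. As functions of $h\in(0,\pi/\nu)$, $a$ and $b$ are smooth, with $a=h/4+O(h^2)$ and $b=O(h^2)$.*

*Proof.* The quaternion $q=(c,s)$ obeys $2\dot q=qAm^+-(Am)q$. Thus
$$\dot c=-\tfrac12s\cdot A\delta,\qquad \dot s=\tfrac c2\big(A(p\times s)+s\times Ap\big). \tag{11}$$
Also $2\dot\mu=\mu\times A\mu+\delta\times A\delta$. Conservation of energy gives $p\cdot A\delta=0$, so $\delta\times A\delta=-(s\cdot A\delta)p$. Substituting in $c\dot p=\dot\mu-\dot cp$ gives the equation for $p$.

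If $p\times Ap$ vanished once, $p$ would be constant, and we could choose principal axes with $p_1=p_2=0$. Then $m_i(t+h)=-m_i(t)$ for $i=1,2$, so these components have zeros $h$ apart. By Lemma 1 they vanish identically, and the motion is steady. Hence $p\times Ap\ne0$.

Since $s\cdot(p\times Ap)=-p\cdot A\delta=0$, we can write $s=aAp+bp$ at $t=0$. The second equation in (11) is linear in $s$, and both $p$ and $Ap$ solve it. The relation therefore holds for all $t$.

Smoothness in $h$ follows from the independence of $p$ and $Ap$. The expansions follow from $s=hAm/2+O(h^2)$ and $p=2m+O(h)$. Finally, $a=0$ would give $\delta=0$, contrary to Lemma 1. So $a>0$ throughout. ∎

Thus $p$ is a nonconstant solution of Euler's equation, up to a time change that maps $\mathbb R$ onto $\mathbb R$. None of its components vanishes identically, so by analyticity $p_1p_2p_3\neq0$ for some $t$. In the next two proofs we differentiate at such a point. A prime denotes $d/dh$ with the midpoint of the interval fixed.

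**Lemma 3.** *We have $b>0$. The matrix $K_*$ defined by $J_{K_*}=D^{-1}$ is a positive definite fit, and $K_*/\operatorname{tr}K_*\in\mathcal K$.*

*Proof.* From $4q'=qAm^++(Am)q$ and $4\mu'=\mu\times A\delta+\delta\times A\mu$ we obtain
$$4c'=-c\,s\cdot Ap,\qquad 4s'=c^2Ap+s\times A\delta,\qquad 4p'=p\times A\delta+(p\cdot Ap)s.$$
The first component of $D'p=s'-Dp'$ now gives $4D_1'=\Phi(A)$, where for diagonal $X$
$$\Phi(X)=c^2X_1+X_3(D_2-D_1)^2p_2^2+X_2(D_3-D_1)^2p_3^2-D_1^2\,p\cdot Xp.$$
Let $d_1,d_2,d_3$ be the elementary symmetric functions of $D_1,D_2,D_3$. Substitute $c^2=1-\sum_jD_j^2p_j^2$. Comparing the coefficients of $1,p_1^2,p_2^2,p_3^2$ verifies that
$$\Phi(I)=1-2\sigma D_1,\qquad \Phi(D)=(1+d_2\rho-2d_1\sigma)D_1+d_2\sigma-2d_3\rho.$$
The other components are analogous, and $aA=D-bI$. So $4aD'$ equals $(d_2\sigma-2d_3\rho-b)I$ plus a multiple of $D$. With $\chi=b/a$, we also have $D'=(a'/a)D+a\chi'I$. Since $D$ and $I$ are independent,
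$$4a^2\chi'+a\chi=d_2\sigma-2d_3\rho. \tag{12}$$

For $D\succ0$ the right side equals $d_3\sum_j(D_j\operatorname{tr}D^{-1}-2)p_j^2$. This is positive when the eigenvalues of $D^{-1}$ satisfy the strict triangle inequalities. Those eigenvalues are proportional to $J_i/(1+\chi J_i)$. For $\chi\ge0$, the ratio of the largest to their sum is no greater than it is for $J$. By continuity there is $\chi_0>0$ such that the right side of (12) is positive whenever $\chi>-\chi_0$.

This holds for small $h$, since $\chi\to0$. Suppose it holds on $(0,h_1)$, where $h_1<\pi/\nu$. Then $\chi(h)\exp\int_{h_1}^h(4a)^{-1}$ is strictly increasing there and tends to $0$ as $h\to0$. So $\chi>0$ on $(0,h_1]$. It follows that $\chi$ never reaches $-\chi_0$, and $\chi>0$ on $(0,\pi/\nu)$.

The same comparison of ratios gives $K_*/\operatorname{tr}K_*\in\mathcal K$. Finally, $K_*$ is a fit by (4), (10) and the constancy of $\sigma$. ∎

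**Lemma 4.** *For $D,\rho,\sigma$ as in Lemma 2, the eigenvalues of (5) satisfy $U_i\ge\cos^2(\nu h/2)$ and $\mathcal I(U_1,U_2,U_3)=h/a$.*

*Proof.* Substituting for $c^2$ as above gives, cyclically,
$$U_1=1-\sigma(D_2+D_3)+\rho D_2D_3=c^2-\zeta_1,\qquad \zeta_1=a^2f_2f_3p_1^2.$$
Each $U_i$ is independent of $t$. We have $\zeta_i\le0$ unless the moments are distinct and $i$ is the intermediate axis. In that case we evaluate at a zero of $p_i$. This proves the lower bound.

Suppose the moments are distinct, and put $N=m_2m_3^++m_3m_2^+$. We have $\delta_1=af_1p_2p_3$ and $\delta_2\delta_3=\zeta_1p_2p_3$. Therefore
$$\begin{aligned}
N&=\tfrac12(\mu_2\mu_3-\delta_2\delta_3)=\tfrac12p_2p_3U_1,\\
\delta_1'&=\tfrac14f_1(\mu_2\mu_3+\delta_2\delta_3)=\delta_1\frac{c^2+\zeta_1}{4a},\\
N'&=\tfrac18\delta_1\big[f_3(\mu_2^2-\delta_2^2)+f_2(\mu_3^2-\delta_3^2)\big]=N\frac{\zeta_2+\zeta_3}{4a}.
\end{aligned}$$
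Let $W_i=U_i/a$. Then $W_1=2f_1N/\delta_1$, so $4W_1'=W_1(W_1-W_2-W_3)$, and cyclically.

All three products $W_iW_j$, $i\ne j$, thus have the same derivative $-\frac12W_1W_2W_3$. Differentiation under the integral gives $\mathcal I(W_1,W_2,W_3)'=1$. By homogeneity, $\mathcal I(W_1,W_2,W_3)=a\,\mathcal I(U_1,U_2,U_3)$. This tends to $0$ with $h$, because $U_i\to1$. Hence it equals $h$.

If $A_1=A_2$, the vector $(m_1,m_2)$ turns through $2\beta=|f_1m_3|h$ in one sampling period, and $0<\beta<\pi/2$ by Lemma 1. The relation $\delta=a\,p\times Ap$ gives $a|f_1p_3|=c\tan\beta$. Thus $U_1=U_2=c^2$ and $U_3=c^2/\cos^2\beta$. The integral is then elementary and equals $4\beta/(c^2\tan\beta)=h/a$. ∎

**Lemma 5.** *The space $\mathcal F$ is spanned by $K_*$ and matrices $uu^T\in\mathcal F$ with $|u|=1$, for each of which there is a unit vector $v$ with $vv^T\in\mathcal F^*$ and $u\cdot v>0$.*

*Proof.* Let $K\in\mathcal F$ be invertible. Then $P_k^TK^{-1}$ is symmetric. The matrices $M_k=Q_kK-KQ_k^T$ satisfy $M_k=Q_{k-1}^TM_{k-1}Q_{k-1}$, so
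$$\|M_k\|^2=2\operatorname{tr}K^2-2\operatorname{tr}\big((Q_kK)^2\big)$$
is independent of $k$. So is $\operatorname{tr}(Q_kK)$, and hence so is
$$\big(\operatorname{tr}Q_kK\big)^2-\operatorname{tr}\big((Q_kK)^2\big)=2\det K\,\operatorname{tr}(Q_k^TK^{-1}).$$
Thus $K^{-1}\in\mathcal F^*$. The same argument applies with $\mathcal F$ and $\mathcal F^*$ exchanged.

Now take any $K\in\mathcal F$ and put $B=K_*^{-1/2}KK_*^{-1/2}$. Expanding $(K_*-zK)^{-1}\in\mathcal F^*$ in powers of $z$ shows that $K_*^{-1/2}B^nK_*^{-1/2}\in\mathcal F^*$ for all $n\ge0$. Expanding $(K_*^{-1}-zY)^{-1}$ shows that $K_*YK_*\in\mathcal F$ whenever $Y\in\mathcal F^*$.

A symmetric $3\times3$ matrix $B$ is a linear combination of $I$ and the projectors $ww^T$ of its simple eigenvalues. These projectors are polynomials in $B$. For each of them, normalize $K_*^{1/2}w$ and $K_*^{-1/2}w$ to obtain $u$ and $v$. ∎

**Lemma 6.**

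- *(a) The vectors $s_0,s_1,s_2$ are pairwise non-parallel.*
- *(b) No unit vector $u$ has $uu^T\in\mathcal F\cap\mathcal F^*$.*
- *(c) If the $s_k$ are independent, then $\mathcal F=\operatorname{span}\{K_*\}$.*
- *(d) Otherwise the $p(kh)$ span a plane $u^\perp$, $|u|=1$. This plane contains every $m(t)$, and the quadratic form of $E=D-(\sigma/\rho)I$ vanishes on it. Moreover, $\mathcal F=\operatorname{span}\{K_*,uu^T\}$ and $J_{uu^T}s_k=(\sigma/\rho)p(kh)$.*

*Proof.* (a) We have $p\cdot Ep=0$ and $Ep\ne0$. Order the eigenvalues so that $E_1\ge E_2\ge E_3$. If $E_2\le0$, then $p_1=0$ would force $Ep=0$. If $E_2\ge0$, the same holds for $p_3$. So some component of $p$ never vanishes.

Since $|p|$ is constant, parallel values of $p$ must then be equal. Equal values give equal $s$, equal $c$ and, by (10), equal $m$. Lemma 1 excludes this at time differences $h$ and $2h$. As $s=Dp$ with $D$ invertible, (a) follows.

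For the remaining parts, note that $u\cdot Q_ku=1-2|s_k\times u|^2$ for a unit vector $u$. Hence $uu^T\in\mathcal F$ implies that $u$ is an eigenvector of each $P_k$, and that $|s_k\times u|$ is independent of $k$. For $\mathcal F^*$, replace $P_k$ by $P_k^T$.

(b) Such a vector satisfies $(P_k-P_k^T)u=0$, so $c_ks_k\times u$ is independent of $k$. If it is zero, all $s_k$ are parallel. Otherwise $c_k$ and $s_k\times u$ are constant, and hence so is $(s_k\cdot u)^2$. Then two of the three $s_k$ coincide. Both cases contradict (a).

(c) Suppose $\mathcal F$ is larger. Take $u,v$ from Lemma 5. By (b), $u\ne v$. Since $u\cdot v>0$, the eigenvalue of $P_k$ at $u$ equals that of $P_k^T$ at $v$. These eigenvalues are $2u\cdot Q_ku$ and $2v\cdot Q_kv$. Hence
$$|s_k\times u|^2=|s_k\times v|^2=\vartheta$$
for a constant $\vartheta$.

Choose right-handed orthonormal coordinates with $u=(u_1,u_2,0)$, $v=(u_1,-u_2,0)$ and $u_1>u_2>0$. Write $s_k=(x_k,y_k,z_k)$. The last equality gives $x_ky_k=0$. The third components of $P_ku$ and $P_k^Tv$ vanish. By (1), their sum and difference give, for $k=1,2$,
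$$\begin{aligned}
x_k(u_1z_k+u_2c_k)+x_{k-1}(u_1z_{k-1}-u_2c_{k-1})&=0,\\
y_k(u_2z_k-u_1c_k)+y_{k-1}(u_2z_{k-1}+u_1c_{k-1})&=0.
\end{aligned}$$

By independence, neither $(x_k)$ nor $(y_k)$ vanishes identically. Since $x_ky_k=0$, each has both zero and nonzero entries. Pick $x_j\ne0$ adjacent to a zero entry. Then $y_j=0$ and $u_1^2z_j^2=u_2^2c_j^2$, that is, $z_j^2=u_2^2(z_j^2+c_j^2)$. Therefore
$$\vartheta=u_2^2x_j^2+z_j^2=u_2^2.$$
The same argument for $(y_k)$ gives $\vartheta=u_1^2$. This contradicts $u_1>u_2$.

(d) By (a), the $p(kh)$ span a plane $u^\perp$, and the form $z\cdot Ez$ vanishes on three distinct lines in it. The form thus vanishes on the plane and is a product of two nonzero linear forms. By analyticity, $p(t)$ stays in the kernel of one of them, which must be $u^\perp$. So do $\delta=2a\dot p/c$ and $m=(cp-\delta)/2$.

Since $Ep$ is orthogonal to $u^\perp$, we get $J_{uu^T}s=(I-uu^T)Dp=(\sigma/\rho)p$. By (4), $uu^T$ is a fit.

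By Lemma 5, it remains to show that any unit $\bar u$ with $\bar u\bar u^T\in\mathcal F$ equals $\pm u$. Let $\Sigma$ be the plane spanned by the $s_k$. On $\Sigma$, each of the forms $|z\times u|^2$ and $|z\times\bar u|^2$ takes a single positive value at three pairwise non-parallel vectors. So the forms are proportional. Both have maximum $1$ on the unit circle of $\Sigma$, so they are equal.

Hence the projections of $u$ and $\bar u$ on $\Sigma$ agree up to sign. This means $\bar u=\pm u$ or $\bar u=\pm Hu$, where $H$ is the half turn about the normal of $\Sigma$. Now $HQ_kH=Q_k^T$, so $H\mathcal FH=\mathcal F^*$. The second alternative would give $uu^T\in\mathcal F^*$, contrary to (b). ∎

**Theorem 3 (Łojasiewicz inequality, see [17, §6]).** *Let $S\subset\mathbb R^n$ be compact and semialgebraic. Let $F$ be analytic near $S$ and nonnegative on $S$, with nonempty zero set $S_0$ in $S$. Then there are $C>0$ and $\alpha\in(0,1]$ such that $\operatorname{dist}(z,S_0)\le CF(z)^{\alpha/2}$ for all $z\in S$.*
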